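\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\bP}{\bar\Phi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Shapley meets Condorcet: majority voting over correlated Gaussian tests without the factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feature can be declared a source of unfairness when most of several attribution rules find its contribution significant. If each rule is tested at level $\alpha$, the general guarantee for the vote is R\"uger's bound, which approaches $2\alpha$. This paper shows that the factor two disappears for jointly Gaussian statistics, whatever their correlations, weights and number. A vote that records signs has level $\alpha$. For the usual vote over two-sided tests, the worst-case size exceeds $\alpha$ by at least $c\alpha^2/\log(1/\alpha)$ and at most $C\alpha^{1+c}$. For Wald tests with any fixed number of degrees of freedom, it is $(1+o(1))\alpha$ as $\alpha\to0$. The last two upper bounds rest on a theorem about Gaussian processes: a process with variances at most one and expected supremum $T$ passes, with high probability, within $e^{-cT^2}$ of any target of size at most $cT$. As an application, the margin of a signed vote is a lower confidence bound on the number of attribution rules under which a feature truly contributes to unfairness.
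\end{abstract}

\section{Introduction}

Fairness audits increasingly report which features produce a gap between groups. The answer depends on the attribution rule. To make it robust, \citet{akm} decompose the gap with five Efficient-Symmetric-Linear (ESL) values, including the Shapley value. They test the contribution of a feature under each value and flag the feature when three of the five tests reject. As they point out, the nominal level $\alpha$ applies to each voter and not to the vote. The same question arises whenever an effect is reported as significant in most specifications: how often is the majority wrong?

\textit{Voting under arbitrary dependence} is well understood. If $m$ tests have level $\alpha$, at least $k$ of them reject with probability at most $m\alpha/k$ \citep{ruger}. For a majority, this bound is attained and tends to $2\alpha$ \citep{kuncheva}. It is the reason for doubling the median $p$-value \citep{meinshausen,vovk}, and for the guarantee $1-2\alpha$ of majority-vote confidence sets \citep{gasparin}. Versions of Condorcet's jury theorem that allow dependence restrict its strength, for instance through the average correlation of the votes \citep{ladha}.

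\textit{Gaussian dependence} is what the central limit theorem delivers when several regular estimators are computed on one sample. Worst cases over all correlation matrices are known for the maximum \citep{sidak} and for quadratic forms \citep{szekely}. The Cauchy combination test has the right tail for a fixed correlation matrix \citep{liuxie}, and \citet{liu26} studies second-order terms for related heavy-tailed averages. To our knowledge, no corresponding result has been published for the majority.

The present paper determines the worst-case size of the majority to first order. Let $s_\nu(\alpha)$ be the supremum of the size of a weighted majority of level-$\alpha$ Wald tests with $\nu$ degrees of freedom, over all numbers of voters, weights and Gaussian dependence structures. The case $\nu=1$ is that of two-sided $z$-tests. We prove that
\[
\lim_{\alpha\to0}\frac{s_\nu(\alpha)}{\alpha}=1\quad\text{for every }\nu,
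\qquad\quad
\alpha+\frac{c\,\alpha^2}{\log(1/\alpha)}\le s_1(\alpha)\le\alpha+C\alpha^{1+c}.
\]
Thus the factor two is asymptotically unnecessary, although the two-sided vote is not exactly valid at any level. If the majority must also agree on the sign, the vote is exactly valid at every level.

The signed result is a short consequence of Gaussian isoperimetry. The other results are harder because a few voters, rejecting in an unusual direction, may break a tie. Their weight can be arbitrarily small and their number arbitrarily large, so a union bound does not control them. We show that a family of voters rich enough to produce such rejections also places at least as much weight just below the critical value. A minute decrease of that value then compensates for all of them. This follows from a theorem on the range of a Gaussian process, which may be useful elsewhere.

The paper proceeds as follows. Section \ref{s2} recalls voting rules and Gaussian inequalities. Section \ref{s3} states the jury theorems. Section \ref{s4} gives the range theorem and the consequences for ESL inference. Section \ref{s5} returns to the Census Income results of \citet{akm}, and Section \ref{s6} concludes. Longer proofs are in the appendices.

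\section{Majority voting and Gaussian geometry: two literature streams}\label{s2}

\subsection{Voting over tests}

Voters $i=1,\dots,m$ have weights $\mu_i>0$ that sum to one, and $\mu(V)=\sum_{i\in V}\mu_i$. A \emph{majority} is a set $V$ with $\mu(V)>1/2$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, $\bP=1-\Phi$, and $|\cdot|$ for the Euclidean norm.

\begin{definition}\textbf{\emph{Worst-case size:}}
Let $z$ satisfy $\PP(\chi^2_\nu>z^2)=\alpha$. Then
\[
s_\nu(\alpha)=\sup\ \PP\big(\mu\{i:|Z_i|>z\}>1/2\big),
\]
where the supremum is over $m$, the weights, and all jointly Gaussian $(Z_1,\dots,Z_m)$ such that each $Z_i$ is $N(0,I_\nu)$.
\end{definition}

A single voter and Markov's inequality give $\alpha\le s_\nu(\alpha)\le2\alpha$. Restricting to equal weights does not change the supremum. Indeed, the size is lower semicontinuous in the weights, and rational weights can be produced by duplicating voters. For an odd number of equal weights, the vote rejects exactly when the median $p$-value is below $\alpha$.

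\subsection{Gaussian inequalities}

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $G\sim\gamma$. A centered Gaussian vector with variances at most one can be written $Z_i=\ip G{u_i}$ with $|u_i|\le1$. The \emph{width} of a nonempty finite family $(u_i)_{i\in V}$ is $w(V)=\E\max_{i\in V}\ip G{u_i}$. We use three classical facts.

\begin{itemize}
\item[(G1)] \emph{Isoperimetry} \citep{sudakov,borell}. If $\gamma(A)\ge\Phi(a)$, then the points within distance $s$ of $A$ have measure at least $\Phi(a+s)$.
\item[(G2)] \emph{Concentration} \citep{ledoux}. If $f$ is $L$-Lipschitz, then $\E e^{vf(G)}\le e^{v\E f(G)+v^2L^2/2}$. Hence $\PP(f(G)>\E f(G)+t)\le e^{-t^2/2L^2}$ for $t\ge0$.
\item[(G3)] \emph{Property $(\tau)$} \citep{maurey}. If $f(x)+g(y)\le|x-y|^2/4$ for all $x,y$, then $\E e^{f(G)}\,\E e^{g(G)}\le1$.
\end{itemize}
We also use $2\bP(t)\le e^{-t^2/2}$ and $\bP(t+s)\le e^{-ts-s^2/2}\bP(t)$ for $s,t\ge0$.

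\section{Jury theorems for Gaussian tests}\label{s3}

\subsection{Votes that record the sign}

\begin{theorem}[Signed vote]\label{signed}
Let $(Z_i)$ be a centered Gaussian vector with variances at most one. Let $\mathcal W$ be a family of nonempty coalitions, any two of which intersect. For every $z\ge0$,
\[
\PP\big(\exists S\in\mathcal W:\ Z_i>z\text{ for all }i\in S\big)\le\bP(z).
\]
In particular, let $\alpha=2\bP(z)$. The test that rejects when a majority has $Z_i>z$, or a majority has $Z_i<-z$, has level $\alpha$.
\end{theorem}

\begin{proof}
The function $f(x)=\max_{S\in\mathcal W}\min_{i\in S}\ip x{u_i}$ is $1$-Lipschitz. The coalitions attaining $f(x)$ and $f(-x)$ share a voter, so $f(x)+f(-x)\le0$. Hence $\gamma\{f\le0\}\ge1/2$, and (G1) gives $\gamma\{f>z\}\le\bP(z)$.
\end{proof}

In Condorcet's terms, suppose that each juror errs when a Gaussian score exceeds a threshold, and does so with probability at most $q\le1/2$. Then a majority errs with probability at most $q$, whatever the correlations. The intersection condition is necessary: two disjoint coalitions with statistics $Z$ and $-Z$ give probability $2\bP(z)$.

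\subsection{Votes that ignore the sign}

The rule of \citet{akm} counts two-sided rejections regardless of their signs. Theorem \ref{signed} does not cover it, and the conclusion of that theorem is in fact false for such rules.

\begin{theorem}[Two-sided tests]\label{two}
There are absolute constants $c,C>0$ such that, for all $0<\alpha\le1/2$,
\[
\alpha+\frac{c\,\alpha^2}{\log(1/\alpha)}\ \le\ s_1(\alpha)\ \le\ \alpha+C\alpha^{1+c}.
\]
\end{theorem}
\begin{proof}
See Appendices \ref{Blow} and \ref{Bup}.
\end{proof}

For $\alpha>1/2$, independent voters give $s_1(\alpha)=1$. So $s_1(\alpha)>\alpha$ for every $\alpha\in(0,1)$.

The fairness criteria of separation and sufficiency each involve two rates. They lead to Wald tests with two degrees of freedom, for which there is no sign to record. The factor two disappears in this case as well.

\begin{theorem}[Wald tests]\label{wald}
For every fixed $\nu\ge1$, $\lim_{\alpha\to0}s_\nu(\alpha)/\alpha=1$.
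\end{theorem}
\begin{proof}
See Appendix \ref{Bwald}.
\end{proof}

\begin{remark}
For a fixed nonsingular correlation matrix, tail independence makes such a limit easy. The content of both theorems is that the number of voters, their weights and their correlations may change with $\alpha$. Joint normality cannot be weakened to normality of each statistic, since R\"uger's bound is then attained. In particular, the theorems do not apply to sample-split statistics whose joint limit is not Gaussian \citep{guoshah}.
\end{remark}

\section{Additional results: range of a Gaussian process and ESL inference}\label{s4}

\subsection{A Gaussian process with a large supremum has a dense range}

\begin{theorem}[Dense range]\label{range}
Let $c_0=10^{-6}$, and let $(u_i)_{i\in I}$ be a finite family in the unit ball with width $T$. Let $X_1,\dots,X_p$ be independent standard Gaussian vectors, with $1\le p\le c_0T^2$. Let the real numbers $a_{il}$ satisfy $\sum_{l}\max_i a_{il}^2\le c_0T^2$. With probability at least $1-e^{-c_0T^2}$,
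\[
\min_{i\in I}\Big(\sum_{l=1}^p\big(\ip{X_l}{u_i}-a_{il}\big)^2\Big)^{1/2}\le T\,e^{-c_0T^2/p}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{Arange}.
\end{proof}

The jury theorems use the case $p=1$. The order $T^2/p$ of the exponent is optimal. For $m$ orthonormal vectors we have $T^2\sim2\log m$, and the probability that one of the $m$ images lies within $r$ of the origin is at most $m(r\sqrt{e/p})^p$.

When $p$ is a small multiple of $T^2$ or less, the Dvoretzky--Milman theorem says that the \emph{convex hull} of a Gaussian image is close to a ball of radius $T$ \citep{vershynin}. Theorem \ref{range} concerns the image itself. For the normalized discrete cube, sharper estimates are known from random number partitioning and vector balancing \citep{kklo,tmr}. Here no structure is assumed beyond the width.

\subsection{What a vote certifies}

Different attribution rules estimate different quantities, so some voters may face a true effect while others do not. Applying the jury theorems to the latter gives a partial conjunction statement in the sense of \citet{bh}.

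\begin{corollary}[Vote margin]\label{margin}
Let $Z_i=\theta_i+N_i$ for $i=1,\dots,m$, where $(N_i)$ is centered Gaussian with unit variances. Let $\alpha=2\bP(z)$, $k_+=\#\{i:Z_i>z\}$ and $k_-=\#\{i:Z_i<-z\}$. With probability at least $1-\alpha$,
\begin{equation}\label{marg}
\#\{i:\theta_i>0\}\ge2k_+-m\qquad\text{and}\qquad\#\{i:\theta_i<0\}\ge2k_--m.
\end{equation}
Similarly, if $k$ out of $m$ jointly Gaussian level-$\alpha$ Wald tests reject, then at least $2k-m$ null hypotheses are false, with confidence $1-s_\nu(\alpha)$.
\end{corollary}

\begin{proof}
Let $m_0=\#\{i:\theta_i\le0\}$. For these voters $Z_i\le N_i$. By Theorem \ref{signed}, at most $m_0/2$ of them exceed $z$, except with probability $\alpha/2$. Then $k_+\le m-m_0/2$, which is the first inequality. The second is symmetric. The Wald case follows in the same way from the definition of $s_\nu$.
\end{proof}

With five rules, three concordant votes certify that at least one rule has a true effect of that sign. Four votes certify a true majority. Three votes cannot do so at the same level: if two rules have very large effects, a single false rejection among the other three suffices.

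Consider now the setting of \citet{akm}. A classifier has been trained on each nonempty subset $S$ of $N$ features. Let $\pi_g(S)$ be a rate of this classifier in group $g\in\{1,2\}$, such as its true positive rate. Put $\Delta(S)=(\pi_1(S)-\pi_2(S))/\beta_0$ for a fixed baseline $\beta_0>0$, and $\Delta(\emptyset)=0$. Under ESL value $i$, the contribution of feature $k$ to the gap is
\[
\theta_i=\kappa^i\sum_{S\not\ni k}\frac{|S|!\,(N-|S|-1)!}{N!}\Big(b^i_{|S|+1}\Delta(S\cup\{k\})-b^i_{|S|}\Delta(S)\Big).
\]
Here $b^i_s$ and $\kappa^i$ are the coefficients of the value in the feature game and in the two-group game.

\begin{proposition}[Voting over ESL values]\label{esl}
Condition on the training sample, and let the $n$ evaluation observations be i.i.d.\ and independent of it. Assume that the conditioning events in the rates have positive probability. Assume also that the plug-in estimators $\hat\theta_1,\dots,\hat\theta_m$ have positive asymptotic variances and consistent standard errors $\hat s_i$. With $Z_i=\hat\theta_i/\hat s_i$, the probability of \eqref{marg} has lower limit at least $1-\alpha$ as $n\to\infty$. If all $\theta_i$ vanish, the vote that ignores signs has asymptotic size at most $s_1(\alpha)$.
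\end{proposition}

\begin{proof}
Each estimated rate is a ratio of two sample means of indicators, and each $\hat\theta_i$ is linear in these rates. By the multivariate central limit theorem, the delta method and Slutsky's lemma, $((\hat\theta_i-\theta_i)/\hat s_i)_i$ converges to a centered Gaussian vector with unit variances. The boundaries of the voting events lie in hyperplanes where some coordinate equals $\pm z$, which have probability zero in the limit. The proof of Corollary \ref{margin} and the definition of $s_1$ therefore apply.
\end{proof}

\section{Application on Census Data}\label{s5}

Table \ref{tab} counts the votes given by the 95\% asymptotic intervals in Table 3 of \citet{akm}. A positive contribution widens the gap in true positive rates in favor of men. We take their estimates and standard errors as reported. The guarantees are asymptotic and hold for each feature separately.

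\begin{table}[ht]
\centering\small
\begin{tabular}{lccl}
\toprule
Feature & $k_+$ & $k_-$ & Certified with 95\% confidence\\
\midrule
Age & 5 & 0 & positive under all five values\\
Hours/Week & 5 & 0 & positive under all five values\\
Marital status & 0 & 4 & negative under at least three values\\
Educ Num & 1 & 0 & no conclusion\\
\bottomrule
\end{tabular}
\caption{Vote margins on the Census Income data.}\label{tab}
\end{table}

No feature receives votes of both signs, so the signed vote flags the same three features as the original analysis. Its asymptotic level is 5\%, whereas R\"uger's bound for three votes out of five is 8.3\%. For each flagged feature, the margin also certifies that a majority of the five population contributions have the reported sign.

\section{Conclusion}\label{s6}

Under Gaussian dependence, a majority of tests is as reliable as a single test: exactly so when signs are recorded, and to first order in $\alpha$ for two-sided and Wald tests. No correlation has to be estimated.

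Two limits should be stated. First, the constants in Theorem \ref{two} are poor, and Theorem \ref{wald} has no rate. Neither improves numerically on R\"uger's bound at $\alpha=5\%$, so the signed vote is the one to use in practice when it is available. Second, the exact order of $s_1(\alpha)-\alpha$ is not determined. We conjecture that it is $\alpha^{2+o(1)}$.

\begin{thebibliography}{99}\small
\bibitem[Amri-Jouidel et al.(2026)]{akm} Amri-Jouidel, F., Kemel, E., Mussard, S. (2026). Shapley meets Rawls: an integrated framework for measuring and explaining unfairness. arXiv:2603.26476.
\bibitem[Benjamini and Heller(2008)]{bh} Benjamini, Y., Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics} 64.
\bibitem[Borell(1975)]{borell} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.
\bibitem[Chatterjee(2014)]{chatterjee} Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
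\bibitem[Ding et al.(2015)]{dez} Ding, J., Eldan, R., Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43.
\bibitem[Gasparin and Ramdas(2024)]{gasparin} Gasparin, M., Ramdas, A. (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.
\bibitem[Guo and Shah(2024)]{guoshah} Guo, F. R., Shah, R. D. (2024). Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. arXiv:2301.02739.
\bibitem[H\"usler and Reiss(1989)]{hr} H\"usler, J., Reiss, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. \emph{Statist. Probab. Lett.} 7.
\bibitem[Karmarkar et al.(1986)]{kklo} Karmarkar, N., Karp, R., Lueker, G., Odlyzko, A. (1986). Probabilistic analysis of optimum partitioning. \emph{J. Appl. Probab.} 23.
\bibitem[Kuncheva et al.(2003)]{kuncheva} Kuncheva, L., Whitaker, C., Shipp, C., Duin, R. (2003). Limits on the majority vote accuracy in classifier fusion. \emph{Pattern Anal. Appl.} 6.
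\bibitem[Ladha(1992)]{ladha} Ladha, K. (1992). The Condorcet jury theorem, free speech, and correlated votes. \emph{Amer. J. Polit. Sci.} 36.
\bibitem[Ledoux(2001)]{ledoux} Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. AMS.
\bibitem[Liu(2026)]{liu26} Liu, T. (2026). Copula geometry and second-order calibration of heavily right aggregation. arXiv:2609.29658.
\bibitem[Liu and Xie(2020)]{liuxie} Liu, Y., Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115.
\bibitem[Maurey(1991)]{maurey} Maurey, B. (1991). Some deviation inequalities. \emph{Geom. Funct. Anal.} 1.
\bibitem[Meinshausen et al.(2009)]{meinshausen} Meinshausen, N., Meier, L., B\"uhlmann, P. (2009). $p$-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104.
\bibitem[R\"uger(1978)]{ruger} R\"uger, B. (1978). Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. \emph{Metrika} 25.
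\bibitem[\v Sid\'ak(1967)]{sidak} \v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62.
\bibitem[Sudakov and Tsirelson(1978)]{sudakov} Sudakov, V., Tsirelson, B. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9.
\bibitem[Sz\'ekely and Bakirov(2003)]{szekely} Sz\'ekely, G., Bakirov, N. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126.
\bibitem[Turner et al.(2020)]{tmr} Turner, P., Meka, R., Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. \emph{COLT}.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Vovk and Wang(2020)]{vovk} Vovk, V., Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika} 107.
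\end{thebibliography}

\appendix
\section{Appendix A: Gaussian processes and weights}

\subsection{Proof of Theorem \ref{range}}\label{Arange}

We reveal the Gaussian vectors in pieces of geometrically decreasing variance. After each piece we keep only the indices that are close to their target. An exponential moment shows that enough indices survive.

\begin{lemma}\label{cells}
Suppose that $|u_i|\le1$ and $|a_i|\le B$ for $i\in V$, and that $w(V)\ge B+1$. Then, for $s\ge0$,
\[
\PP\Big(\min_{i\in V}|\ip G{u_i}-a_i|>s\Big)\le e^{-s^2/2}.
\]
\end{lemma}

\begin{proof}
For $\sigma\in\{\pm1\}^V$, let $C_\sigma(s)=\{x:\sigma_i(\ip x{u_i}-a_i)>s\text{ for all }i\}$. The cells $C_\sigma(0)$ are disjoint.

No cell has measure $1/2$ or more. Otherwise $f(x)=\max_i(-\sigma_i\ip x{u_i})$ is at most $B$ on that cell, and (G1) gives $\gamma\{f>B+r\}\le\bP(r)$ for $r\ge0$. Since $\max_i\ip x{u_i}\le\max\{f(x),f(-x)\}$, we would get $w(V)\le B+2\int_0^\infty\bP<B+1$.

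So each nonempty cell has measure $\bP(t_\sigma)$ with $t_\sigma>0$. It contains the $s$-neighborhood of $C_\sigma(s)$. By (G1), $\gamma(C_\sigma(s))\le\bP(t_\sigma+s)\le e^{-s^2/2}\gamma(C_\sigma(0))$. Summing over $\sigma$ proves the claim.
\end{proof}

Set $\beta=T/18$. For nonempty $V\subseteq I$, put
\[
M_V(x)=\max_{i\in V}\ip x{u_i},\qquad\Psi(V)=\E e^{\beta M_V(G)}.
\]
Jensen's inequality gives $\log\Psi(I)\ge18\beta^2$. The next proof shows that near-maximizers often form a wide set. This is in the spirit of the multiple-peaks results of \citet{chatterjee} and \citet{dez}.

\begin{lemma}\label{step}
Suppose that $\log\Psi(V)\ge9\beta^2$, that $|a_i|\le B$ on $V$, and that $b:=B+1\le\beta/2$. Let $X\sim\gamma$. There is a function $S=S(X)\ge0$, with $\PP(S>s)\le2e^{-s^2/2}$, such that $V'=\{i\in V:|\ip X{u_i}-a_i|\le S\}$ is nonempty and
\[
\log\Psi(V')\ge\log\Psi(V)-100b^2.
\]
\end{lemma}

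\begin{proof}
Write $M=M_V$ and $\Lambda(v)=\log\E e^{vM(G)}$. The function $\Lambda$ is convex and $\Lambda(0)=0$. By Jensen's inequality and (G2), $v\,w(V)\le\Lambda(v)\le v\,w(V)+v^2/2$. For $v\le2\beta$, it follows that
\[
\Lambda'(v)\le\frac{\Lambda(3\beta)-\Lambda(2\beta)}\beta\le T+4.5\beta\le24\beta.
\]
Let $Y$ have the law $Q$ with density $e^{\beta M}/\Psi(V)$ relative to $\gamma$, and let $G\sim\gamma$ be independent of $Y$. Put $D_t=\beta(M(Y+tG)-M(Y))$. By homogeneity of $M$,
\[
\log\E e^{D_t}=\Lambda\big(\beta\sqrt{1+t^2}\big)-\Lambda(\beta).
\]
For $0\le t\le1$ we have $t^2/3\le\sqrt{1+t^2}-1\le t^2/2$. Convexity and the bound on $\Lambda'$ then give
\begin{equation}\label{Dt}
3\beta^2t^2\le\log\E e^{D_t}\le12\beta^2t^2.
\end{equation}

Take $t=b/\beta\le1/2$. Let $j$ maximize $\ip{Y+tG}{u_i}$ over $V$, and let $\kappa=\beta(M(Y)-\ip Y{u_j})\ge0$. Then $D_t=b\ip G{u_j}-\kappa$ and $D_{2t}\ge2D_t+\kappa$. By \eqref{Dt},
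\[
\E e^{D_t}\ge e^{3b^2},\qquad\E e^{2D_t+\kappa}\le e^{48b^2}.
\]
Define
\[
J(Y)=\{i\in V:\beta\ip Y{u_i}\ge\beta M(Y)-48b^2\},\qquad\mathcal E=\{w(J(Y))\ge b\}.
\]
We split $\E e^{D_t}$ over three events that cover the sample space.
\begin{itemize}
\item The event $\{\kappa>48b^2\}$ contributes at most $1$, by the Cauchy--Schwarz inequality.
\item On $\{\kappa\le48b^2\}\setminus\mathcal E$ we have $j\in J(Y)$, so $D_t\le bM_{J(Y)}(G)$. By (G2), given $Y$, this event contributes at most $e^{3b^2/2}$.
\item The event $\mathcal E$ contributes at most $Q(\mathcal E)^{1/2}e^{24b^2}$, by Cauchy--Schwarz.
\end{itemize}
Since $b\ge1$, we have $e^{3b^2}-e^{3b^2/2}-1\ge1$. Hence $Q(\mathcal E)\ge e^{-48b^2}$.

Let $\delta(X,Y)=\min_{i\in J(Y)}|\ip X{u_i}-a_i|$. Let $S(X)$ be the least $s$ such that $Q(\delta(X,\cdot)\le s\mid\mathcal E)\ge1/2$. Lemma \ref{cells} applies to $J(Y)$ for every $Y\in\mathcal E$. Fubini's theorem and Markov's inequality therefore give $\PP(S>s)\le2e^{-s^2/2}$.

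Whenever $\delta(X,Y)\le S$, the set $J(Y)$ meets $V'$, so $\beta M_{V'}(Y)\ge\beta M(Y)-48b^2$. Consequently
\[
\frac{\Psi(V')}{\Psi(V)}\ge\tfrac12\,Q(\mathcal E)\,e^{-48b^2}\ge e^{-100b^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{range}]
Put $y=\beta^2/100=T^2/32400$, so that $c_0T^2\le y/30$. Put $k=\lfloor y/(10p)\rfloor\ge1$ and $A_l=\max_i|a_{il}|$. Write $X_l=\sum_{j=1}^kc_jX_{lj}$, with independent $X_{lj}\sim\gamma$, $c_j=2^{-j/2}$ for $j<k$, and $c_k=2^{-(k-1)/2}$.

Start from $V=I$ and treat the pairs $(l,j)$ in lexicographic order. At step $(l,j)$, conditionally on the past, apply Lemma \ref{step} to $X_{lj}$ with the targets
\[
c_j^{-1}\Big(a_{il}-\sum_{h<j}c_h\ip{X_{lh}}{u_i}\Big).
\]
Call the resulting variable $S_{lj}$ and replace $V$ by $V'$. Every surviving index satisfies
\[
\Big|\sum_{h\le j}c_h\ip{X_{lh}}{u_i}-a_{il}\Big|\le c_jS_{lj}.
\]
So we may take $B=\sqrt2A_l$ when $j=1$, and $B=\sqrt2S_{l,j-1}$ otherwise. If the running sum of the $S_{lj}^2$ exceeds $y$, stop and set all later $S_{lj}$ to zero.

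Before stopping, the sum of the values $b^2$ over all steps, including the current one, is at most $2pk+4\sum_lA_l^2+4y\le8.2y$. Thus $b\le\beta/2$ and $\log\Psi(V)\ge18\beta^2-820y\ge9\beta^2$. The hypotheses of Lemma \ref{step} hold at every step.

The tail bound on $S$ gives $\E[e^{S_{lj}^2/4}\mid\text{past}]\le1+\int_0^\infty se^{-s^2/4}ds=3$. The procedure therefore stops with probability at most $3^{pk}e^{-y/4}\le e^{-y/8}$. Otherwise some index survives, and its distance to the target is at most
\[
c_k\sqrt y\le2\sqrt y\;2^{-y/(20p)}\le Te^{-y/(30p)}.\qedhere
\]
\end{proof}

\subsection{From sets to weights}

The next lemma removes the weights from the problem. It uses the standard race of exponential clocks.

\begin{lemma}\label{race}
Let $\mathcal B$ and $\mathcal G$ be disjoint random subsets of a finite weighted set. Suppose that for every fixed subset $V$,
\[
\PP(V\cap\mathcal B\ne\emptyset)\le\delta\qquad\text{or}\qquad\PP(V\cap\mathcal G=\emptyset)\le\delta.
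\]
Then $\PP(\mu(\mathcal B)>\mu(\mathcal G))\le4\delta$.
\end{lemma}

\begin{proof}
Fix an ordering, with initial segments $V_k$. Let $F$ be the event that $\mathcal B\cup\mathcal G$ is nonempty and its first element lies in $\mathcal B$. Let $k$ be the least index with $\PP(V_k\cap\mathcal B\neq\emptyset)>\delta$. If there is none, then $\PP(F)\le\delta$. Otherwise, on $F$, either $V_{k-1}$ meets $\mathcal B$ or $V_k$ misses $\mathcal G$. So $\PP(F)\le2\delta$ for every ordering.

Now order the elements by independent exponential clocks of rates $\mu_i$. Given $\mathcal B\neq\emptyset$ and $\mathcal G$, the event $F$ has probability $\mu(\mathcal B)/\mu(\mathcal B\cup\mathcal G)$. This exceeds $1/2$ when $\mu(\mathcal B)>\mu(\mathcal G)$.
\end{proof}

\section{Appendix B: The size of the vote}

Represent the statistics as linear functions of $x\sim\gamma$. Let $R_i$ be the rejection region of voter $i$, so that $\gamma(R_i)=\alpha$. Let $r_V(x)$ be the weight of the voters in $V$ who reject at $x$. Let $K$ be the set where a majority rejects. Two elementary facts are used in both upper bounds.

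First, for measurable $H\subseteq K$,
\begin{equation}\label{avg}
\gamma(H)\le2\sum_i\mu_i\gamma(H\cap R_i)\le2\max_i\gamma(H\cap R_i).
\end{equation}
We may assume $\gamma(K)\ge\alpha$. By \eqref{avg}, some voter $e$ then has $\gamma(K\mid R_e)\ge1/2$. We call $e$ the \emph{reference voter}.

Second, given two points $x,y$ and a set $V$, let $\mathcal B$ contain the voters of $V$ who reject at both, and $\mathcal G$ those who reject at neither. Then
\begin{equation}\label{pair}
r_V(x)+r_V(y)-\mu(V)=\mu(\mathcal B)-\mu(\mathcal G).
\end{equation}
If the voters are partitioned into classes and \eqref{pair} is nonpositive for each class, then $x$ and $y$ cannot both lie in $K$.

\subsection{Proof of Theorem \ref{two}: lower bound}\label{Blow}

Here $z>0.67$. Put $\tau=1/(4z^2)<1$, $a=\sqrt{1-\tau^2}$ and $\ell=(1-a+\tau)z$. Let $g_1,g_2,e_1,e_2,\dots$ be independent standard normal variables, and let $W=ag_1+\tau g_2$. For $s\in(0,1)$, put $\delta=\bP(\ell/s)$. The voters are:
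\begin{itemize}
\item $g_1$, with weight $1/2-\delta/4$;
\item $g_2$, with weight $1/4+\delta/4$;
\item $\sqrt{1-s^2}\,W+se_k$ for $k=1,\dots,M$, each with weight $1/(4M)$.
\end{itemize}
Let $f$ be the fraction of the last group that rejects. The vote passes if $g_1$ and $g_2$ both reject, if $g_1$ rejects and $f>\delta$, or if $g_2$ rejects and $f>1-\delta$.

As $M\to\infty$, $f$ converges almost surely to a limit that is at least $\bP\big((z-\sqrt{1-s^2}\,|W|)/s\big)$. For small $s$, this exceeds $\delta$ if $|W|>z-\ell$, and exceeds $1-\delta$ if $|W|>z+\ell$. Moreover, $|g_1|>z$ and $|g_2|\le z$ imply $|W|>az-\tau z=z-\ell$. Fatou's lemma, applied as $M\to\infty$ and then as $s\to0$, gives
\[
s_1(\alpha)\ge\alpha+\PP\big(|g_1|\le z,\ |g_2|>z,\ |W|>z+\ell\big).
\]
The last event contains the rectangle $z-\tau/z\le g_1\le z$, $z+2/z\le g_2\le z+3/z$. Indeed, $\tau/z\le2z$, and on this rectangle
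\[
W-z-\ell\ge\frac{2\tau}z-\frac\tau z-2\tau^2z=\frac\tau{2z}>0.
\]
Its probability is at least $\tau z^{-2}\phi(z)\phi(z+3/z)\ge c\,\phi(z)^2/z^4$. The bound follows from $\alpha\le2\phi(z)/z$ and $z^2\le2\log(1/\alpha)$. \qed

\subsection{Proof of Theorem \ref{two}: upper bound}\label{Bup}

Since $s_1(\alpha)\le2\alpha$, we may assume that $z$ is large. Call a quantity \emph{small} if it is at most $Ce^{-cz^2}$, with positive constants that do not depend on the voters. It suffices to show that $\gamma(K)/\alpha-1$ is small.

Identify each voter with a unit vector $u_i$, whose sign we are free to choose. For a unit vector $e$, write $x_e=\ip xe$ and $u_i=c_ie+u_i^\perp$, where $u_i^\perp\perp e$. Given $\rho\in(0,1]$, set
\[
\sigma=\rho\sqrt{c_0}/4,\qquad\eps=\sigma^4/100,\qquad\eta=e^{-z^2},\qquad\N(e)=\{i:|u_i^\perp|\le\sigma\}.
\]
Choose signs so that $c_i>0$ on $\N(e)$. Call a nonempty $V\subseteq\N(e)$ \emph{wide} if $(u_i^\perp)_{i\in V}$ has width at least $\rho z/2$, and \emph{narrow} otherwise.

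\begin{lemma}\label{local}
Let $z$ be large in terms of $\rho$. Condition on a value of $x_e$ with $|x_e-z|\le\eps z$.
\begin{itemize}
\item[(a)] If $V$ is wide, some $i\in V$ has $z-2\eta\le\ip x{u_i}\le z$, except with probability $e^{-z^2}$.
\item[(b)] If $V$ is narrow, $\max_{i\in V}|\ip x{u_i^\perp}|\le\rho z$, except with probability $2e^{-z^2}$. This also holds without conditioning.
\item[(c)] Each voter outside $\N(e)$ rejects with probability at most $e^{-\sigma^4z^2/32}$.
\end{itemize}
\end{lemma}

\begin{proof}
The variables $\ip x{u_i^\perp}$ are independent of $x_e$.

For (a), apply Theorem \ref{range} with $p=1$ to the vectors $u_i^\perp/\sigma$. Their width $T$ satisfies $c_0T^2\ge4z^2$. Take the targets $a_i=(z-\eta-c_ix_e)/\sigma$. Since $1-\sigma^2\le c_i\le1$, we have $|a_i|\le(\eta+(\eps+\sigma^2)z)/\sigma\le z$. The resulting error on $\ip x{u_i}$ is at most $\sigma Te^{-c_0T^2}\le\eta$.

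Part (b) is (G2) applied to the $\sigma$-Lipschitz functions $\max_i\ip{\pm x}{u_i^\perp}$.

For (c), note that $|c_ix_e|\le(1-\sigma^2/2)(1+\eps)z\le(1-\sigma^2/4)z$. A rejection therefore requires $|\ip x{u_i^\perp}|>\sigma^2z/4$.
\end{proof}

\paragraph{Step 1: two distant directions cannot both carry the vote.}
Fix $\rho\le1/2$. We claim that for voters $e,e'$,
\begin{equation}\label{prod}
|\ip e{e'}|\le1-2\rho\quad\Longrightarrow\quad\gamma(K\mid R_e)\,\gamma(K\mid R_{e'})\ \text{ is small}.
\end{equation}
Draw independent $x$ and $y$ from $\gamma$ conditioned on $x_e>z$ and on $y_{e'}>z$, respectively. Since $K=-K$, the product in \eqref{prod} is $\PP(x\in K,\,y\in K)$. Up to small probability, $x_e$ and $y_{e'}$ are at most $(1+\eps)z$, so Lemma \ref{local} applies to both points.

The classes $\N(e)$ and $\N(e')$ are disjoint, since a common voter would give $|\ip e{e'}|\ge1-2\sigma^2$. Let $F$ be the class of the remaining voters. By (c) and Markov's inequality, $r_F(x)$ and $r_F(y)$ are at most $\mu(F)/2$, up to small probability.

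Define $\mathcal B,\mathcal G\subseteq\N(e)$ as in \eqref{pair}, and let $V\subseteq\N(e)$ be nonempty.
\begin{itemize}
\item Suppose that $V$ is wide. By (a), some voter of $V$ accepts at $x$, up to small probability. Choose this voter as a function of $x$. By independence and (c) for $e'$, it also accepts at $y$, up to small probability. So $\PP(V\cap\mathcal G=\emptyset)$ is small.
\item Suppose that $V$ is narrow. We have $y_e=\ip e{e'}y_{e'}+\zeta$, where $\zeta$ is centered Gaussian with variance at most one. So $|y_e|\le(1-\rho)z$ up to small probability. By (b), $\max_{V}|\ip y{u_i^\perp}|\le\rho z$ except with probability $2e^{-z^2}/\bP(z)$, which is small. On these events no voter of $V$ rejects at $y$. So $\PP(V\cap\mathcal B\neq\emptyset)$ is small.
\end{itemize}
By Lemma \ref{race}, \eqref{pair} is nonpositive for $\N(e)$, up to small probability. The same holds for $\N(e')$. This proves \eqref{prod}.

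\paragraph{Step 2: near one direction, the vote reduces to a signed vote.}
Let $e$ be the reference voter. From now on, $\sigma$, $\eps$ and $\N=\N(e)$ correspond to $\rho=1$. Condition on $x_e$ with $|x_e-z|\le\eps z$, and put
\[
\mathcal B=\{i\in\N:\ip x{u_i}<-z\},\qquad\mathcal G=\{i\in\N:z-2\eta\le\ip x{u_i}\le z\}.
\]
Membership in $\mathcal B$ requires $|\ip x{u_i^\perp}|>z$. By (a), (b) and Lemma \ref{race}, $\mu(\mathcal B)\le\mu(\mathcal G)$ except with probability $8e^{-z^2}$. By (c), $r_{\N^c}(x)\le\mu(\N^c)/2$ except with probability $2e^{-\sigma^4z^2/32}$. Outside these events, $x\in K$ implies
\[
\tfrac12\mu(\N)<r_\N(x)\le\mu\{i\in\N:\ip x{u_i}\ge z-2\eta\}.
\]
Theorem \ref{signed}, applied to the majorities of $\N$, bounds the unconditional probability of this event by $\bP(z-3\eta)\le\alpha/2+2\eta$.

The slab $\{|x_e-z|\le\eps z\}$ has measure at most $e^{-z^2/2+\eps z^2}\le Cze^{\eps z^2}\alpha$. Since $\eps<\sigma^4/32$, the exceptional events contribute a small multiple of $\alpha$. So do $\eta$ and the set $\{x_e>(1+\eps)z\}$. By symmetry,
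\begin{equation}\label{shallow}
\gamma\big(K\cap\{|x_e|\ge(1-\eps)z\}\big)\le(1+\text{small})\,\alpha.
\end{equation}

\paragraph{Step 3: the rest of $K$ is negligible.}
Let $H=K\cap\{|x_e|<(1-\eps)z\}$ and $\rho'=\eps^2/8$. If $|\ip{u_i}e|\le1-2\rho'$, then \eqref{prod} with $\rho'$, together with $\gamma(K\mid R_e)\ge1/2$, shows that $\gamma(H\cap R_i)/\alpha$ is small.

Otherwise, choose the sign of $u_i$ so that $|u_i-e|^2\le\eps^2/2$. On $H\cap R_i$ we have $|\ip x{u_i-e}|>\eps z$, so $\gamma(H\cap R_i)\le e^{-z^2}$.

By \eqref{avg}, $\gamma(H)/\alpha$ is small. Together with \eqref{shallow}, this completes the proof. \qed

\subsection{Proof of Theorem \ref{wald}}\label{Bwald}

The three steps above are now carried out at angular scale $1/z$, where the statistics have a limit of the type found by \citet{hr}. Constants may depend on $\nu$, and $o(1)$ refers to $z\to\infty$, uniformly over the voters.

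\paragraph{Local coordinates.}
Write $Z_i=U_ix$ with $U_iU_i^\top=I_\nu$. Let $P_i=U_i^\top U_i$, and define the pseudometric $D(i,j)=z\|P_i-P_j\|_{\rm op}$. Relative to a voter $e$, write
\[
U_ex=r\omega\quad(|\omega|=1),\qquad t=z(r-z),\qquad\xi=(I-P_e)x.
\]
The variables $t$, $\omega$ and $\xi$ are independent, and $\omega$ is uniform on the sphere. From the density of $\chi_\nu$, the density of $t$ is $(1+o(1))\alpha e^{-t}$ uniformly on bounded sets, and $\PP(t>M)=(1+o(1))\alpha e^{-M}$ for fixed $M$.

Put $B_i=zU_i(I-P_e)$. The projections have equal rank, so $\|B_i\|_{\rm op}=D(i,e)$. Rotating $Z_i$ does not change its vote, so we may assume that $U_iU_e^\top$ is symmetric and positive semidefinite. Then
\[
U_ix=r\,(I-B_iB_i^\top/z^2)^{1/2}\omega+B_i\xi/z.
\]
Put $v_i=B_i^\top\omega$ and $h_i=z(|U_ix|-z)$. Voter $i$ rejects when $h_i>0$. The triangle inequality gives
\begin{equation}\label{hb}
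t-\frac rz|v_i|^2-|B_i\xi|\ \le\ h_i\ \le\ t-\frac r{2z}|v_i|^2+|B_i\xi|.
\end{equation}
We need three facts, for fixed $M,L,\eta,\eps>0$.

\smallskip\noindent\textbf{(W1)} If $|t|\le M$, $D(i,e)\le L$ and $|B_i\xi|$ is at most a fixed constant, then $h_i=\ell_i+o(1)$, where
\[
\ell_i=t+\ip\xi{v_i}-|v_i|^2/2.
\]
Indeed, expanding the square gives $|U_ix|^2=z^2+2\ell_i+o(1)$.

\smallskip\noindent\textbf{(W2)} Given any $t\in[-M,M]$, with $z$ large, $\PP(h_i>-D^{3/2})\to0$ as $D=D(i,e)\to\infty$, uniformly over voters and over $t$.

To see this, note that $\E|B_i\xi|\le D\sqrt\nu$, and that $|v_i|\ge D|\ip\omega{\omega_i}|$ for some unit vector $\omega_i$. With probability tending to one, $|B_i\xi|\le D^{3/2}$ and $|v_i|^2\ge D^{7/4}$. Now apply \eqref{hb} with $r\ge z/2$.

\smallskip\noindent\textbf{(W3)} For nonempty $V\subseteq\{i:D(i,e)\le L\}$, let $W(V)=\E\max_{i\in V}|B_i\xi|$. There is $T=T(M,L,\eta,\eps)$ such that, given any $t\in[-M,M]$, the following hold with probability at least $1-\eps$:
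\begin{itemize}
\item if $W(V)<T$, then $|B_i\xi|\le3T$ for all $i\in V$;
\item if $W(V)\ge T$, then some $i\in V$ has $|B_i\xi|\le3T$ and $-2\eta\le\ell_i\le-\eta$.
\end{itemize}
The first statement follows from (G2) for large $T$. For the second, adding a voter increases $W$ by at most $L\sqrt\nu$. We may thus pass to a subset with $T\le W(V)\le2T$. By (G2), $\max_V|B_i\xi|\le3T$ with probability tending to one as $T\to\infty$.

The seminorm $n(\omega)=\E_\xi\max_V|\ip\omega{B_i\xi}|$ has maximum at least $T/\nu$ on the sphere, attained at some $\omega_0$. A supporting linear functional at $\omega_0$ gives $n(\omega)\ge(T/\nu)|\ip\omega{\omega_0}|$. So $n(\omega)\ge\sqrt T$ with probability tending to one. For any $j\in V$,
\[
\max_i|\ip\xi{v_i}|\le|\ip\xi{v_j}|+\max_i\ip\xi{v_i-v_j}+\max_i\ip\xi{v_j-v_i}.
\]
Hence the family $(v_i/L)_{i\in V}$ has width at least $(n(\omega)-L)/(2L)$. Given $\omega$, apply Theorem \ref{range} to this family with the bounded targets $(|v_i|^2/2-t-3\eta/2)/L$. For large $T$, this proves (W3).

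\paragraph{Step 1.}
Fix $\eps\in(0,1)$. We show that there is $L_*$ such that, for large $z$,
\begin{equation}\label{prodW}
D(e,e')>L_*\quad\Longrightarrow\quad\gamma(K\mid R_e)\,\gamma(K\mid R_{e'})\le C\eps.
\end{equation}
Choose $M$ with $e^{-M}\le\eps$. Choose $L$ so that the probability in (W2) is at most $\eps$ when $D>L$. Take $T$ from (W3) with $\eta=1$, and let $L_*>2L$.

Draw independent $x\sim\gamma(\cdot\mid R_e)$ and $y\sim\gamma(\cdot\mid R_{e'})$. At a cost of $C\eps$ in probability, condition on their respective coordinates $t$ being at most $M$. Partition the voters into those within $L$ of $e$, those within $L$ of $e'$, and the rest. For the rest, (W2) and Markov's inequality make \eqref{pair} nonpositive, except with probability $4\eps$.

Define $\mathcal B,\mathcal G$ as in \eqref{pair} for the first class, and let $V$ be a nonempty subset of that class. If $W(V)\ge T$, then (W3) and (W1) provide a voter of $V$ who accepts at $x$. By independence and (W2) for $e'$, this voter also accepts at $y$. Each step fails with probability at most $\eps$, so $\PP(V\cap\mathcal G=\emptyset)\le2\eps$.

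Suppose now that $W(V)<T$, and put $D=D(e,e')$. For $i\in V$,
\[
z(|U_iy|-z)\le z(|U_ey|-z)+|B_iP_{e'}y|+|B_i(I-P_{e'})y|.
\]
By (W2), the first term is at most $-D^{3/2}$, except with probability $\eps$. The second is at most $L\,\|(I-P_e)P_{e'}\|_{\rm op}\cdot2z=2LD$. By Jensen's inequality, the maximum over $V$ of the third has expectation at most $W(V)$. It is therefore at most $T/\eps$, except with probability $\eps$. For $L_*$ large the sum is negative, so $\PP(V\cap\mathcal B\ne\emptyset)\le2\eps$.

Lemma \ref{race} makes \eqref{pair} nonpositive for the first class, except with probability $8\eps$. The second class is symmetric. This proves \eqref{prodW}.

\paragraph{Step 2.}
Use coordinates relative to the reference voter $e$. We claim that for a sufficiently large fixed $M'$,
\begin{equation}\label{locW}
\gamma(K\cap\{|t|>M'\})\le C\eps\alpha.
\end{equation}
This is clear for the part where $t>M'$. Let $H=K\cap\{t<-M'\}$. If $D(j,e)>L_*$, then $\gamma(H\cap R_j)\le C\eps\alpha$ by \eqref{prodW}. If $D(j,e)\le L_*$, use the lower bound in \eqref{hb} for voter $e$ in the coordinates of $j$. Given $R_j$, it shows that $t\ge-2L_*^2-L_*\sqrt\nu/\eps$, except with probability $\eps+o(1)$. Now \eqref{avg} gives \eqref{locW}.

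\paragraph{Step 3.}
Put $\eps'=\eps e^{-M'}$ and $\eta=\eps$. By (W2), choose $L'$ so that voters outside $\N=\{i:D(i,e)\le L'\}$ reject with probability at most $\eps'$, given any $t\in[-M',M']$. Take $T'=T(M',L',\eta,\eps')$ from (W3). Condition on such a $t$, and put
\[
\mathcal B=\{i\in\N:|B_i\xi|>3T'\},\qquad\mathcal G=\{i\in\N\setminus\mathcal B:-2\eta\le\ell_i\le-\eta\}.
\]
By Lemma \ref{race} and Markov's inequality, $\mu(\mathcal B)\le\mu(\mathcal G)$ and $r_{\N^c}(x)\le\mu(\N^c)/2$, except with probability $6\eps'$. By (W1), for large $z$, a rejecting voter in $\N\setminus\mathcal B$ has $\ell_i>-\eta$. Outside the exceptional event, $x\in K$ thus implies
\[
\tfrac12\mu(\N)<r_\N(x)\le\mu\{i\in\N:\ell_i\ge-2\eta\}.
\]
It follows that $t\ge-2\eta-f_\omega(\xi)$, where
\[
f_\omega(\xi)=\max_{S\subseteq\N:\ \mu(S)>\mu(\N)/2}\ \min_{i\in S}\big(\ip\xi{v_i}-|v_i|^2/2\big).
\]
Two majorities of $\N$ share a voter $i$, so
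\[
f_\omega(\xi)+f_\omega(-\xi')\le\ip{\xi-\xi'}{v_i}-|v_i|^2\le|\xi-\xi'|^2/4.
\]
By (G3), $\E e^{f_\omega(\xi)}\le1$ for every $\omega$. Integrating against the density of $t$ gives
\[
\gamma(K\cap\{|t|\le M'\})\le(1+o(1))\,\alpha\,\big(e^{2\eta}\,\E e^{f_\omega(\xi)}+6\eps'e^{M'}\big)\le(1+C\eps+o(1))\,\alpha.
\]
With \eqref{locW}, this gives $\limsup_{\alpha\to0}s_\nu(\alpha)/\alpha\le1+C\eps$. Since $\eps$ is arbitrary and $s_\nu(\alpha)\ge\alpha$, the theorem follows. \qed

\end{document}
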